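\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gd}{\tilde{\mathcal{G}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Why Do Distinct Features Make Graph Neural Networks Universal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The answer given here is that nodes with distinct features can sort themselves in one round of messages. Fereydounian, Hassani and Karbasi showed that, on weighted graphs with distinct node features, graph neural networks (GNNs) generate exactly the \emph{permutation-compatible} functions. Their proof rests on injective encodings of multisets of real vectors. We prove the same theorem with no such encoding, by writing down four message functions. Each node (i) counts the features smaller than its own, which gives its rank; (ii) writes its weights and its feature into an array indexed by ranks; (iii) adds up the arrays of all nodes, which gives the input graph in sorted order; and (iv) evaluates the target function on that graph. The proof uses no lemma and no outside result, and the same network yields their theorems on feature augmentation.
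\end{abstract}

\section{Introduction}\label{sec:intro}

A graph neural network (GNN) computes on a graph by having every node repeatedly add up messages from the other nodes. A sum does not record which term came from where, so it is not obvious how much of the graph a node can learn. Fereydounian, Hassani and Karbasi \cite{FHK} settled this for weighted graphs with distinct node features. A function on such graphs is generated by a GNN if and only if it is \emph{permutation compatible}, that is, it commutes with relabeling the nodes. The representation is exact, the weights and features range over all real values, and the function need not be continuous or even measurable.

The substance of the theorem is that the condition is sufficient. The proof in \cite{FHK} first builds maps whose sums are meant to determine any multiset of real vectors, using complex power sums and Newton's identities. It nests two of these maps into a ``basis function'', shows that this function is permutation compatible and determines the graph up to relabeling, and infers that a suitable decoder exists.

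These steps can all be dropped. A sum loses nothing if its terms occupy different coordinates, so it is enough to give each of the $n$ nodes its own address in $\{1,\ldots,n\}$. The address cannot be a function of the node's feature alone, because there are infinitely many possible features. But it may depend on the other features too. The rank of a feature among those present is such an address, and \emph{the rank is itself a sum of messages}.

\textbf{Our Contributions.}
\begin{enumerate}
\item We prove the sufficiency theorem \cite[Theorem~3.4]{FHK}, in full generality, by exhibiting a GNN with four iterations (Section~\ref{sec:proof}). The network only compares, copies, rescales and adds numbers, and then calls the target function. For features in $\R^d$, its hidden states have at most $n^2+nd+1$ coordinates.
\item We deduce the representation theorem \cite[Theorem~3.13]{FHK} in a few lines. A change in the order used for sorting gives the three augmentation results of \cite{FHK} at once (Section~\ref{sec:aug}).
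\item The theorem asks only for finitely many iterations, but the construction in \cite{FHK} uses three and comes with a corollary on continuity. Our network uses four and contains a discontinuous comparison. We recover these two refinements by a separate short argument (Proposition~\ref{prop:three}), on which the main proof does not depend.
\end{enumerate}

\subsection{Related Work}

Injective sums over multisets are the usual tool for proving that set and graph networks are expressive \cite{Zaheer,Xu,Maron,Amir,TW}. They require care for vectors. Tabaghi and Wang \cite{TW} point out that the encoder of \cite[Proposition~3.10(ii)]{FHK} is not injective on all multisets, and they supply injective ones. (That encoder sees two coordinates at a time, so it has the same sum over the four even-weight vectors of $\{0,1\}^3$ as over the four odd-weight ones.) Substituting another encoder repairs this step and leaves the remaining steps in place.

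That identifiers make message passing universal is known in several models. Loukas \cite{Loukas} proves it for computable functions of finite-precision inputs, through the LOCAL model of distributed computing. Vignac, Loukas and Frossard \cite{Vignac} recover the graph by propagating one-hot identifiers that are supplied at the start. Soeteman, Benedikt, Grohe and ten Cate \cite{Soeteman} prove completeness results for sum-aggregation GNNs with identifiers, for queries that do not depend on the identifiers.

Two lines of work are closest to our proof. Herzig et al.\ \cite{Herzig} hash node features into finitely many buckets, assemble the graph as a sum of one-hot arrays, and apply the target function. Our steps (ii)--(iv) are this construction. It needs one fixed map $\R^d\to\{1,\ldots,M\}$ that separates the nodes of every admissible graph. Gonon, Meyer-Brandis and Weber \cite{Gonon} state this hypothesis explicitly, as ``finite unique node features'', and prove a representation result under it. By the pigeonhole principle, it fails for the class of all graphs with distinct features. Dayan, Eitan and Maron \cite[Theorem~6.3]{Dayan} prove universality of weight-space networks by ranking neurons according to their distinct biases and passing to the sorted form. Their result is an approximation theorem on compact sets, and the ranks are approximated by appeal to the universality of DeepSets. Finally, computing a rank as a sum of comparisons is the classical method of comparison counting \cite[Section~5.2]{Knuth}, which has also been used to sort with transformers \cite{Weiss}.

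\textbf{Implications of our results.} Neither sorting nor one-hot assembly is new. Our observation is that comparison counting is exactly one GNN iteration, and that it can replace the fixed hash of \cite{Herzig,Gonon}. This removes their finiteness hypothesis, with no approximation and no multiset encoder. We know of no earlier proof of the exact theorem over real inputs along these lines.

\section{Preliminaries}\label{sec:pre}

The setting is that of \cite{FHK}, with features written as columns. Fix $d\ge1$ and $n\ge2$. (The assumption $n\geq 2$ is implicit in \cite{FHK}, since a single node receives no messages.) We write $[n]=\{1,\ldots,n\}$, $S_n$ for the set of permutations of $[n]$, and $e_1,\ldots,e_n$ for the standard basis of $\R^n$. The symbol $\one[P]$ is $1$ if $P$ holds and $0$ otherwise. Tuples of matrices are regarded as Euclidean vectors and are added entrywise.

\begin{definition}[Graphs and graph functions]
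A \emph{graph} is a pair $G=(W,X)$, where $W=(w_{i,j})\in\R^{n\times n}$ is symmetric with zero diagonal and $X=(x_1,\ldots,x_n)\in\R^{d\times n}$. The set of all graphs is $\G_{n,d}$, and $\Gd_{n,d}$ is the subset on which $x_1,\ldots,x_n$ are distinct. A \emph{graph function} is a tuple $F=(f_1,\ldots,f_n)$ of maps from $\G_{n,d}$ to a common Euclidean space.
\end{definition}

\begin{definition}[GNN]
A \emph{GNN} is specified by arbitrary functions $\phi_1,\phi_2,\ldots$ between Euclidean spaces. It generates the graph functions $H^{(k)}=(h^{(k)}_1,\ldots,h^{(k)}_n)$ given by
\begin{equation}\label{eq:gnn}
h_i^{(0)}=x_i,\qquad
h_i^{(k)}=\sum_{j\ne i}\phi_k\bigl(h_i^{(k-1)},h_j^{(k-1)},w_{i,j}\bigr)\quad(k\ge1).
\end{equation}
\end{definition}

\begin{definition}[Relabeling]
For $\pi\in S_n$, let $G^\pi$ be the graph whose weight at $(a,b)$ is $w_{\pi(a),\pi(b)}$ and whose feature at $a$ is $x_{\pi(a)}$. In the notation of \cite{FHK}, $G^\pi=(\sigma_\pi(W),\lambda_\pi(X))$.
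\end{definition}

\section{Main Results}\label{sec:main}

\begin{definition}[Permutation compatibility]
A graph function $F$ is \emph{permutation compatible}, written $F\in\F_{n,d}$, if every $\pi\in S_n$ satisfies
\begin{equation}\label{eq:pc}
f_a(G^\pi)=f_{\pi(a)}(G)\qquad\text{for all }a\in[n]\text{ and }G\in\G_{n,d}.
\end{equation}
\end{definition}

The characterization has two halves. The first is a routine induction, recalled in Appendix~\ref{app:nec}.

\begin{theorem}[Necessity; {\cite[Theorem~3.2]{FHK}}]\label{thm:nec}
Every GNN satisfies $H^{(k)}\in\F_{n,d}$ for all $k\ge0$.
\end{theorem}

\begin{theorem}[Sufficiency; {\cite[Theorem~3.4]{FHK}}]\label{thm:suf}
For every $F\in\F_{n,d}$ there are a GNN and a finite $k$ such that $H^{(k)}(G)=F(G)$ for all $G\in\Gd_{n,d}$.
\end{theorem}

\subsection{Construction of the GNN and Proof of Theorem~\ref{thm:suf}}\label{sec:proof}

Let $\prec$ be the strict lexicographic order on $\R^d$. Put $c=1/(n-1)$, so that a node keeps a value $z$ of its own by including $cz$ in each of the $n-1$ terms of \eqref{eq:gnn}. With primes marking the sender's state, define
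\begin{align*}
\phi_1(x,\,x',\,w)&=\bigl(c+\one[x'\prec x],\ cx\bigr),\\
\phi_2\bigl((r,x),\,(r',x'),\,w\bigr)&=\bigl(cr,\ (w\,e_re_{r'}^{\top},\ c\,x\,e_r^{\top})\bigr),\\
\phi_3\bigl((r,B),\,(r',B'),\,w\bigr)&=\bigl(cr,\ cB+B'\bigr),\\
\phi_4\bigl((r,B),\,(r',B'),\,w\bigr)&=c\,f_r(B).
\end{align*}
Where a formula is undefined, because a subscript is not in $[n]$ or the argument of $f_r$ is not a graph, let its value be zero. We run this network on a graph $G\in\Gd_{n,d}$.

\medskip
\noindent\textbf{(i) Ranking the nodes.} The first iteration gives
\[
h_i^{(1)}=(r_i,x_i),\qquad r_i=1+\sum_{j\ne i}\one[x_j\prec x_i].
\]
The features are distinct, so $r_i$ is the position of $x_i$ in their increasing list, and $i\mapsto r_i$ is a permutation of $[n]$. Let $\pi$ be its inverse, so that $\pi(r_i)=i$.

\medskip
\noindent\textbf{(ii) Writing one row per node.} The second iteration gives
\[
h_i^{(2)}=(r_i,B_i),\qquad
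B_i=\Bigl(\sum_{j\ne i}w_{i,j}\,e_{r_i}e_{r_j}^{\top},\ \ x_i\,e_{r_i}^{\top}\Bigr).
\]

\noindent\textbf{(iii) Assembling the sorted graph.} The third iteration replaces $B_i$ by $B_1+\cdots+B_n$. The first matrix of this sum has $w_{j,\ell}$ in position $(r_j,r_\ell)$ for all $j,\ell$, and the second has $x_j$ in column $r_j$ for all $j$. This is the graph $G^\pi$, so
\[
h_i^{(3)}=(r_i,G^\pi).
\]

\noindent\textbf{(iv) Evaluating the target function.} By \eqref{eq:pc}, the fourth iteration gives
\[
h_i^{(4)}=f_{r_i}(G^\pi)=f_{\pi(r_i)}(G)=f_i(G).
\]
This proves Theorem~\ref{thm:suf} with $k=4$. \qed

\subsection{Basis Functions, Depth and Continuity}\label{sec:more}

In \cite{FHK}, Theorem~\ref{thm:suf} is reached through a representation theorem. That theorem is no longer needed for this purpose, but it follows from the identity in step (iv). Call a map $\psi$ between Euclidean spaces \emph{multiset-equivalent} if the sum $\psi(z_1)+\cdots+\psi(z_{n-1})$ always determines $z_1,\ldots,z_{n-1}$ up to order.

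\begin{corollary}[Representation; {\cite[Theorem~3.13]{FHK}}]\label{cor:rep}
Let $\psi_1,\psi_2$ be any multiset-equivalent maps with matching dimensions, and set
\[
\beta_i(G)=\Bigl(x_i,\ \sum_{j\ne i}\psi_2(x_j,w_{i,j},s_j)\Bigr),\qquad
s_j=\sum_{\ell\ne j}\psi_1(x_\ell,w_{j,\ell}).
\]
For every $F\in\F_{n,d}$ there is a function $\rho$ with $f_i(G)=\rho(\beta_i(G))$ for all $i\in[n]$ and $G\in\Gd_{n,d}$.
\end{corollary}

The proof is in Appendix~\ref{app:rep}. The next statement, proved in Appendix~\ref{app:three}, recovers the depth of the original construction and the continuity result \cite[Corollary~3.14]{FHK}. The price is a much wider network whose last function is defined implicitly.

\begin{proposition}\label{prop:three}
Theorem~\ref{thm:suf} also holds with $k=3$ and with $\phi_1,\phi_2$ polynomial. If $F$ is continuous on $\Gd_{n,d}$, then moreover $\phi_3$ is continuous when restricted to the arguments that it receives from graphs in $\Gd_{n,d}$.
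\end{proposition}

\begin{remark}
The proof in \cite{FHK} likewise asserts continuity of the decoder on the range of $\beta_i$, and such a restriction is necessary. If all $\phi_k$ were continuous everywhere and $F$ were continuous, then $H^{(k)}=F$ would extend from the dense set $\Gd_{n,d}$ to $\G_{n,d}$. Now consider, as in \cite[Section~5]{FHK}, a hexagon and a pair of triangles, with $0/1$ weights and all features equal. Every node sees two weights $1$ and three weights $0$, so by induction all twelve nodes have the same state at each iteration. Yet the minimum cut, which is continuous and permutation compatible, is $2$ for the first graph and $0$ for the second.
\end{remark}

\section{Feature Augmentation to Generate All Graph Functions}\label{sec:aug}

When features may repeat, one appends distinct tags $y_1,\ldots,y_n\in\R^{d_0}$ to them. Let $G^y\in\G_{n,d+d_0}$ be the graph with weights $w_{i,j}$ and features $(x_i,y_i)$. The network can then sort by the tags. Since step (iv) uses \eqref{eq:pc} only for the sorting permutation, fixing some tags in advance allows a weaker hypothesis on $F$.

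\begin{theorem}\label{thm:aug}
Let $I\subseteq[n]$, and let $F$ be a graph function that satisfies \eqref{eq:pc} for every $\pi$ fixing $I$ pointwise. Fix distinct tags $y_i\in\R^{d_0}$ for $i\in I$. There is a single GNN over $\G_{n,d+d_0}$ such that $H^{(4)}(G^y)=F(G)$ for every $G\in\G_{n,d}$ and every choice of the other tags that makes $y_1,\ldots,y_n$ distinct.
\end{theorem}

The proof is in Appendix~\ref{app:aug}. The case $I=\emptyset$ is \cite[Theorem~3.5]{FHK}: arbitrary distinct tags suffice for every permutation-compatible function. The case $I=[n]$ is \cite[Theorem~4.1]{FHK}: fixed tags suffice for every graph function. The general case is \cite[Corollary~4.2]{FHK}.

\section*{Conclusion}

A GNN can turn distinct real features into the addresses $1,\ldots,n$ in one iteration. Two more iterations give every node a sorted copy of the input. Permutation compatibility then says that the target function may be evaluated on this copy.

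\appendix

\section{Proof of Theorem~\ref{thm:nec}}\label{app:nec}

\begin{proof}
This is the induction of \cite{FHK}. For $k=0$ we have $h^{(0)}_a(G^\pi)=x_{\pi(a)}=h^{(0)}_{\pi(a)}(G)$. If $H^{(k-1)}\in\F_{n,d}$, then
\[
h_a^{(k)}(G^\pi)
=\sum_{b\ne a}\phi_k\bigl(h^{(k-1)}_{\pi(a)}(G),\,h^{(k-1)}_{\pi(b)}(G),\,w_{\pi(a),\pi(b)}\bigr)
=h^{(k)}_{\pi(a)}(G),
\]
because $\pi(b)$ runs over the nodes other than $\pi(a)$.
\end{proof}

\section{Proof of Corollary~\ref{cor:rep}}\label{app:rep}

\begin{proof}
The value $\beta_i(G)$ alone determines $x_i$ and, by the hypothesis on $\psi_2$, the set of triples $(x_j,w_{i,j},s_j)$ with $j\ne i$. By the hypothesis on $\psi_1$, each $s_j$ determines the set of pairs $(x_\ell,w_{j,\ell})$ with $\ell\ne j$. So this value determines $x_i$, the set of all features, and the weight between the nodes carrying any two of them. Sorting the features gives $r_i$ and the graph $G^\pi$ of Section~\ref{sec:proof}. Hence $\rho(\beta_i(G))=f_{r_i}(G^\pi)$ is well defined, and it equals $f_i(G)$ by step (iv). Set $\rho=0$ elsewhere.
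\end{proof}

\section{Proof of Proposition~\ref{prop:three}}\label{app:three}

We use multivariate power sums, as in \cite{Maron,TW}, but apply them once to the whole edge list instead of nesting them. Locating a finite set by a nonnegative polynomial that vanishes on it is a standard device from moment problems.

\begin{proof}
For $j\ne\ell$ put $t_{j,\ell}=(x_j,x_\ell,w_{j,\ell})\in\R^{2d+1}$. Let $v(t)$ be the vector of all monomials in $t$ of degree at most $2n(n-1)$, and let $S(G)=\sum_{j\ne\ell}v(t_{j,\ell})$, summed over ordered pairs. With $c=1/(n-1)$, the polynomial messages
\[
\phi_1(x,x',w)=\bigl(cx,\ v(x,x',w)\bigr),\qquad
\phi_2\bigl((x,u),(x',u'),w\bigr)=(cx,\ cu+u')
\]
give $h_i^{(2)}(G)=(x_i,S(G))$.

\emph{Claim. If $G\in\Gd_{n,d}$, $G'\in\G_{n,d}$ and $h_i^{(2)}(G)=h_{i'}^{(2)}(G')$, then $G'\in\Gd_{n,d}$ and $f_i(G)=f_{i'}(G')$.}

Mark the data of $G'$ with primes. The polynomial $p(t)=\prod_{a\ne b}\|t-t'_{a,b}\|^2$ has degree $2n(n-1)$, so $S(G)=S(G')$ gives
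\[
\sum_{j\ne\ell}p(t_{j,\ell})=\sum_{a\ne b}p(t'_{a,b})=0.
\]
As $p\ge0$, every triple of $G$ is a zero of $p$, and hence a triple of $G'$. In particular the $n$ distinct features of $G$ all occur in $G'$. So $G'\in\Gd_{n,d}$, and $x_j=x'_{\pi(j)}$ for a permutation $\pi$ with $\pi(i)=i'$. The triple $t_{j,\ell}$ can then only be $t'_{\pi(j),\pi(\ell)}$. Thus $G=(G')^\pi$, and \eqref{eq:pc} proves the claim.

By the claim, $\rho(h_i^{(2)}(G))=f_i(G)$ defines a function on $D=\{h_i^{(2)}(G): i\in[n],\ G\in\Gd_{n,d}\}$. Extend it by zero and take $\phi_3(h,h',w)=c\,\rho(h)$. Then $H^{(3)}=F$ on $\Gd_{n,d}$.

Now let $F$ be continuous on $\Gd_{n,d}$, and suppose that $h^{(2)}_{i_m}(G_m)\to h_i^{(2)}(G)$ with $G_m,G\in\Gd_{n,d}$. The vector $v(t)$ contains the square of every coordinate of $t$, so the graphs $G_m$ are bounded. Every subsequence therefore has a further subsequence along which $i_m=i'$ is constant and $G_m\to G'\in\G_{n,d}$. Then $h^{(2)}_{i'}(G')=h_i^{(2)}(G)$. By the claim, $G'\in\Gd_{n,d}$ and $f_{i_m}(G_m)\to f_{i'}(G')=f_i(G)$ along this subsequence. Hence the whole sequence $f_{i_m}(G_m)$ converges to $f_i(G)$, and $\rho$ is continuous on $D$.
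\end{proof}

\section{Proof of Theorem~\ref{thm:aug}}\label{app:aug}

\begin{proof}
List the nodes as $\tau(1),\ldots,\tau(n)$, with those of $I$ first. Order $\R^{d_0}$ by putting $y_{\tau(1)}\prec\cdots\prec y_{\tau(|I|)}$ first and all other vectors after them, lexicographically. In the network of Section~\ref{sec:proof}, take
\[
\phi_1\bigl((x,y),(x',y'),w\bigr)=\bigl(c+\one[y'\prec y],\ cx\bigr),
\]
and replace $e_r$, $e_{r'}$, $f_r$ by $e_{\tau(r)}$, $e_{\tau(r')}$, $f_{\tau(r)}$. The tags are distinct, so $i\mapsto\tau(r_i)$ is a permutation. It fixes $I$ pointwise, because node $\tau(s)$ has rank $s$ for $s\le|I|$. Its inverse $\pi$ therefore satisfies \eqref{eq:pc}. Steps (ii) and (iii) again give $h_i^{(3)}=(r_i,G^\pi)$, and so
\[
h_i^{(4)}=f_{\tau(r_i)}(G^\pi)=f_{\pi(\tau(r_i))}(G)=f_i(G).\qedhere
\]
\end{proof}

\end{document}
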